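# Trusting the Noise vs Trusting the Mean: Regret Bounds for Misspecified Sparse Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Maran, Tedeschi, Gusmeroli and Restelli bound the regret of learning $s'=W\phi(s,a)+$noise, with $d_0$ active features out of $d$, by $\widetilde{\mathcal O}(H^2\chi p\sqrt{d_0dK})$. Here $p$ is the state dimension and $\chi$ is the variation of a known noise density. We ask how far this bound can be improved when the model is slightly wrong. The drift may be off by $\xi$. The noise remains centered and subgaussian, but is only $\varepsilon$-close in total variation to the given density.

We prove three results. (i) We determine the minimax regret up to logarithms for scalar states, when $H\ge2$, $\chi\ge8$, $d\le d_0^2$ and $\varepsilon+\chi\xi\ge\sqrt{d_0/K}$, and the noise law may depend on the state, the action and past episodes. The rate $H^2\chi\sqrt{d_0dK}$, including the factors $H^2$ and $\chi$, is then optimal for a range of $\varepsilon$ that tends to zero as $K$ grows. (ii) Even if the noise law does not change between episodes, an agent that avoids amplifying $\varepsilon$ must pay this rate, up to logarithms, provided $K\ge H^2\chi^2d_0d$ and $d_0$ is at least polylogarithmic. (iii) For high-dimensional states, the amplification of $\varepsilon$ can exceed $\sqrt d$ by a power of $d$.

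## 1 Introduction

A model-based agent in reinforcement learning (RL) plans with two objects: a drift, which it learns, and a noise law, which it is usually given. Maran, Tedeschi, Gusmeroli and Restelli [MTGR] study this scheme for the sparse systems

$$s_{h+1}=W_h^\star\phi_h(s_h,a_h)+\eta_h,$$

where the density of $\eta_h$ has variation at most $\chi$. Their algorithm estimates the drift by regression and uses the density only to plan. Its regret bound is linear in $\chi$ and quadratic in the horizon $H$.

Both factors look wasteful. A large $\chi$ means that the density has sharp features, and sharp features reveal a shift much faster than a sample mean does. However, an agent that reads the drift from those features must trust the density. An agent that uses regression only needs the noise to be centered.

We quantify this choice. Suppose the true noise is $\varepsilon$-close to the given density. For scalar states and up to logarithms, the two strategies have regret

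$$\underbrace{H^2\big(\chi\sqrt{d_0dK}+\varepsilon K\big)}_{\text{trusting the mean}}\qquad\text{and}\qquad\underbrace{H^2\big(\sqrt{d_0dK}+\sqrt d\,\varepsilon K\big)}_{\text{trusting the noise}}.$$

Our main result is that no agent does substantially better than the smallest of these and the trivial bound $HK$. It holds when $d\le d_0^2$, $\varepsilon\ge\sqrt{d_0/K}$, and the noise law may react to past episodes. The first condition includes $d\approx d_0^2$, the example regime of [MTGR]. In this setting, the factor $\chi$ is the price of not amplifying errors in the noise model.

**Paper structure** Section 2 defines the problem. Section 3 gives the lower bound and a version for noise that does not react to the past. Section 4 gives the matching algorithm and an example with high-dimensional states. Related works, notation and proofs are in Appendices A, B and C.

## 2 Setting

The state space is $\mathbb R^p$, and there are $K$ episodes of $H$ steps. In episode $k$,

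$$s_{h+1}=f_h(s_h,a_h)+\eta_h,\qquad \eta_h\sim\mu_h^k(\cdot\,|s_h,a_h).$$

The agent knows the rewards $r_h(s,a)\in[0,1]$, the feature maps $\phi_h$, a *nominal* density $\mu_h$ for each step, and the parameters $d_0,\chi,\xi,\varepsilon$ below.

**Environment transition and sparsity** The first assumption is Assumption 7 of [MTGR] with normalized norms.

**Assumption 1.** *(Sparse drift) We have $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|_2\le1$. There is $W_h^\star\in\mathbb R^{p\times d}$, whose rows have norm at most $1$ and at most $d_0$ nonzero entries, such that $\|f_h(s,a)-W_h^\star\phi_h(s,a)\|_\infty\le\xi$ for all $s,a$.*

We call a law *subgaussian* if $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\|v\|_2^2/2}$ for all $v$. Such a law is centered. The distance $\mathrm{TV}$ takes values in $[0,1]$.

**Assumption 2.** *(Nearly known noise) The density $\mu_h$ is subgaussian and has variation $\int\|\nabla\mu_h\|_2\le\chi$ in the weak sense, where $\chi\ge1$. Each $\mu_h^k(\cdot|s,a)$ is subgaussian and satisfies $\mathrm{TV}(\mu_h^k(\cdot|s,a),\mu_h)\le\varepsilon$. The kernels $\mu_h^k$ are fixed before episode $k$ and may depend on earlier episodes.*

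The noise is *stationary* if $\mu_h^k$ is one fixed kernel for all $k$. The case $\varepsilon=0$ is the model of [MTGR]. We write $\rho_h(z)=\mathrm{TV}(\mu_h,\mu_h(\cdot-z))$. The standard translation estimate for functions of bounded variation gives

$$\rho_h(z)\le\chi\|z\|_2/2.\tag{1}$$

**Regret** Let $V_h^{\pi,k}$ and $V_h^{*,k}$ be the value of a policy $\pi$ and the optimal value in the system of episode $k$. The regret is

$$R_K=\sum_{k=1}^K\big(V_1^{*,k}(s_1^k)-V_1^{\pi_k,k}(s_1^k)\big).$$

For stationary noise this is the usual definition. The *minimax regret* $\mathfrak R$ is the smallest worst-case value of $\mathbb ER_K$ over all agents, under Assumptions 1 and 2.

Our lower bounds use finite action sets and a fixed initial state. Our upper bounds allow arbitrary initial states and any action set for which measurable maximizers exist. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors in $K,H,d,p,\chi$.

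## 3 Lower Bound: The Cost of a Wrong Noise Model

Define

$$A_*=\frac{\min\{d_0,\sqrt d\}}{\log(2K+1)}.$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $p=1$, $H\ge2$, $\chi\ge8$ and $1\le d_0\le d$,*

$$\boxed{\mathfrak R\ge c\min\Big\{HK,\ H^2K\Big[\varepsilon+\chi\xi+A_*\Big(\chi\xi+\min\big\{\varepsilon,\chi\sqrt{d_0/K}\big\}\Big)\Big]\Big\}.}$$

The two errors behave differently. A drift error is amplified by $A_*$ at every sample size. A noise error leaves every conditional mean intact, yet it is amplified by the same factor until $K$ reaches $\chi^2d_0/\varepsilon^2$. The proof of the noise term has two ingredients.

**Separating the mean from the shape** Our nominal density is a wide envelope times a periodic pattern whose period is of order $1/\chi$. Rewards depend only on the position of the pattern, and the mean depends only on the envelope. With a budget $\varepsilon$, the environment can slide the pattern by about $\varepsilon/\chi$ without moving the mean.

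**Placing the pattern** The agent slowly learns from the envelope, so its actions become correlated with $W_h^\star$. The environment must keep the pattern near the true drift while revealing little. It does so with a perceptron that tracks the drift and freezes any weight that becomes large. A counting argument shows that the outputs of this tracker do not suffice to find a good action.

**The misspecified bound of [MTGR]** Theorem 8 of [MTGR] states the bound $\widetilde{\mathcal O}(H^2\chi p\sqrt{d_0dK}+H^2p\sqrt d\,\xi K)$. Its second term needs a factor $\chi$. Indeed, fix $H,d,d_0$ and take $p=1$, $\varepsilon=0$, $\xi=1/\chi$ and $K=\chi^4$. The stated bound is $\widetilde{\mathcal O}(\chi^3)$, while Theorem 3 gives $\Omega(\chi^4)$. The factor is dropped where their Proposition 9 is applied.

### 3.1 Extension: stationary noise

The tracker reacts to past actions. A trade-off remains without this power.

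**Theorem 4.** *There are absolute constants $c,c_0\in(0,1)$ with the following property. Let $p=1$, $H\ge2$, $\chi\ge8$, $\xi=0$ and $2\le A\le c_0A_*$. For every agent there is an instance with stationary noise on which*

$$\boxed{\mathbb ER_K\ge c\min\big\{HK,\ H^2A\varepsilon K,\ H^2G_A\sqrt K\big\},\qquad G_A=\chi\sqrt{\frac{\min\{d_0,d/A\}\,d}{A\log d}}.}$$

To interpret this, let $K\ge H^2\chi^2d_0d$. Suppose that regret $H^2(B\sqrt K+A_0\varepsilon K)$ is achievable under stationary noise for every $\varepsilon$, where $1\le A_0\le cc_0A_*/2$. Taking $A=2A_0/c$ and $\varepsilon=G_A/(A\sqrt K)$ gives $B\ge cG_A/2$.

Thus any amplification well below $A_*$ forces a factor linear in $\chi$. If $A_0$ is polylogarithmic, then $B=\widetilde\Omega(\chi\sqrt{d_0d})$, which is the rate of [MTGR]. This conclusion does not need $d\le d_0^2$.

## 4 Algorithm: Matching Upper Bound

We keep the optimistic planner of [MTGR] and change the confidence sets. Like their theoretical algorithm, ours is not computationally efficient.

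**Discretization** Let $M=\lceil2\sqrt d\,\chi K\rceil$. From now on, $\phi_h$ is rounded toward zero to $M^{-1}\mathbb Z^d$. Let $\mathcal W$ be the set of matrices in $M^{-1}\mathbb Z^{p\times d}$ whose rows are $d_0$-sparse and have norm at most $1$. Rounding $W_h^\star$ toward zero gives $W_h^\circ\in\mathcal W$, and

$$\|f_h-W_h^\circ\phi_h\|_\infty\le\xi':=\xi+\frac1{\chi K},\qquad\log|\mathcal W|\le pd_0\log\big(d(2M+1)\big).$$

By (1), every true transition law is within $\alpha:=\varepsilon+\chi\sqrt p\,\xi'/2$ of $\mu_h(\cdot-W_h^\circ\phi_h(s,a))$ in total variation.

**Confidence sets** To compare two predicted means $x,x'$ given the next state $y$, we use one of two tests. Each has a distance $D$, a statistic $t$ and a bias level $b$.

| Test | $D$ | $t$ | $b$ |
|---|---|---|---|
| Mean | $\lVert x'-x\rVert_2$ | $\langle x'-x,\,y-x\rangle/D$ | $\sqrt p\,\xi'$ |
| Shape | $\rho_h(x'-x)$ | $\mathbf 1\{y\in E\}-\int_E\mu_h(z-x)\,dz$ | $\alpha$ |

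Here $E=\{z:\mu_h(z-x')>\mu_h(z-x)\}$, and $t=0$ when $D=0$. For $W,W'\in\mathcal W$, let $D_j,t_j$ be the values at $x=W\phi_h(s_h^j,a_h^j)$, $x'=W'\phi_h(s_h^j,a_h^j)$ and $y=s_{h+1}^j$. Put $\ell=\log(2HK|\mathcal W|)$ and $\beta=Kb^2+2\ell$, and define

$$S_h^k(W,W')=\sum_{j<k}D_j\Big(t_j-\frac{D_j}2\Big),\qquad\mathcal C_h^k=\Big\{W\in\mathcal W:\max_{W'\in\mathcal W}S_h^k(W,W')\le\beta\Big\}.\tag{2}$$

The mean test is least squares. The shape test is a weighted Scheffé test [Devroye and Lugosi, 2001].

To analyze the shape test, we need an elliptical potential lemma for squared total variation. The function $\rho_h$ can be almost periodic, so it need not resemble a norm.

**Lemma 1.** *Let $\phi_1,\dots,\phi_K\in M^{-1}\mathbb Z^d$ have norm at most $1$. There are $\gamma_k\ge0$ with $\sum_k\gamma_k=\widetilde{\mathcal O}(pd)$ such that, for every $k$ and every $U\in M^{-1}\mathbb Z^{p\times d}$ with rows of norm at most $2$,*

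$$\rho_h(U\phi_k)\le\frac1K+\sqrt{\gamma_k\Big(1+\sum_{j<k}\rho_h(U\phi_j)^2\Big)}.$$

**Planning** The agent plans with the nominal density.

> **Algorithm 1** Optimistic planning with pairwise tests
>
> Fix one of the two tests. For $k=1,\dots,K$:
> 1. Form $\mathcal C_h^k$ by (2) for each $h<H$. If it is empty, replace it by $\mathcal W$.
> 2. Set $\widehat Q_H^k=r_H$. Writing $\widehat V_h^k=\max_a\widehat Q_h^k$, compute for $h=H-1,\dots,1$
> $$\widehat Q_h^k(s,a)=r_h(s,a)+\max_{W\in\mathcal C_h^k}\int\widehat V_{h+1}^k(W\phi_h(s,a)+z)\,\mu_h(z)\,dz.$$
> 3. Play greedily with respect to $\widehat Q^k$ and record the transitions.

**Regret bound** The following holds in every state dimension.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 1 with the mean test satisfies*

$$\boxed{\mathbb ER_K\le\widetilde{\mathcal O}\Big(H^2\big[\chi\sqrt{pd_0dK}+\varepsilon K+\chi\sqrt{pd}\,\xi K\big]\Big).}$$

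*With the shape test it satisfies*

$$\boxed{\mathbb ER_K\le\widetilde{\mathcal O}\Big(H^2\big[p\sqrt{d_0dK}+\sqrt{pd}\,\varepsilon K+\chi p\sqrt d\,\xi K\big]\Big).}$$

Choosing the better test matches Theorem 3.

**Corollary 6.** *Under Assumptions 1 and 2, let $p=1$, $H\ge2$, $\chi\ge8$, $d_0\le d\le d_0^2$ and $\varepsilon+\chi\xi\ge\sqrt{d_0/K}$. Then*

$$\boxed{\mathfrak R=\widetilde\Theta\Big(\min\Big\{HK,\ H^2\Big[\varepsilon K+\chi\sqrt d\,\xi K+\min\big\{\sqrt d\,\varepsilon K,\ \chi\sqrt{d_0dK}\big\}\Big]\Big\}\Big).}$$

For $\varepsilon=0$, which is the misspecified model of [MTGR], the rate is $\min\{HK,H^2\chi\sqrt d\,\xi K\}$. For $\xi=0$ and $K\ge H^2\chi^2d_0d$, there are three regimes.

| Noise error | Minimax regret, up to logarithms | Optimal test |
|---|---|---|
| $\sqrt{d_0/K}\le\varepsilon\le\chi\sqrt{d_0/K}$ | $H^2\sqrt d\,\varepsilon K$ | Shape |
| $\chi\sqrt{d_0/K}\le\varepsilon\le\chi\sqrt{d_0d/K}$ | $H^2\chi\sqrt{d_0dK}$ | Mean |
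| $\chi\sqrt{d_0d/K}\le\varepsilon\le1/H$ | $H^2\varepsilon K$ | Mean |

In the middle regime, the rate of [MTGR] is optimal, and reducing the noise error within that range does not improve it.

### 4.1 Extension: high-dimensional states

The shape test amplifies $\varepsilon$ by $\sqrt{pd}$. One might expect $\sqrt d$ in every dimension, as in misspecified linear bandits. This is false.

**Theorem 7.** *For every integer $k_0\ge1$ there is $c>0$ such that the following holds for infinitely many $d$. There is a family of instances with stationary noise and*

$$H=2,\quad d_0=d,\quad p\le d,\quad\xi=0,\quad\chi\le32d^{(k_0+5)/2},\quad\varepsilon\le d^{-1/2-c},$$

*on which every agent has worst-case expected regret at least $K/2$ at $K=d^{k_0}$.*

Hence no agent guarantees $\widetilde{\mathcal O}(\mathrm{poly}(p,d)\sqrt K+\sqrt d\,\varepsilon K)$, even for $H=2$. The periodic pattern lets the system compute modulo $2$, and the example uses a point–curve incidence matrix of low rank over $\mathbb F_2$.

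## 5 Conclusions

For scalar states, the bound of [MTGR] cannot be improved by more than logarithms in the middle regime of Corollary 6, where the noise density is known up to a vanishing error. The polynomial dependence on $\chi$ in that bound can be removed, at the cost of amplifying this error.

The characterization does not cover $d>d_0^2$ or total errors below $\sqrt{d_0/K}$. The exact rate for stationary noise and the exact dependence on $p$ also remain open.

## References

[MTGR] D. Maran, G. Tedeschi, E. Gusmeroli, and M. Restelli. Reinforcement learning vs optimal control: Sparse nonlinear dynamical systems between theory and practice.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

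S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.*, 21(1), 2008.

A. Basu, P. K. Kothari, R. Meka, and S. Tudose. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261, 2026.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3), 1998.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? *ICML*, 2023.

S. Du, S. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

A. Guo, S. Kopparty, and M. Sudan. New affine-invariant codes from lifting. *ITCS*, 2013.

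M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. *SODA*, 2024.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

J. Lavauzelle and J. Nardi. Weighted lifted codes: local correctabilities and application to robust private information retrieval. *IEEE Trans. Inf. Theory*, 2021.

D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 79, 1981.

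Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

## A Related Works

**Additive noise** The closest work is [MTGR], from which we take the model and the planner. It proves no lower bound in $\chi$ or $H$. Kakade et al. [2020] treat Gaussian noise, with logarithmic dependence on its scale. Wang et al. [2024] analyze optimistic maximum likelihood through a Hellinger eluder dimension. Both assume that the true transition law belongs to the model class.

**Misspecification** Du et al. [2020] and Lattimore et al. [2020] established the $\sqrt d$ amplification of errors in the mean, and Dong and Yang [2023] gave a sparse version. Our drift instance adapts their argument and adds only the factor $H^2\chi$. Amortila et al. [2024] and Maran and Szepesvári [2026] reduce amplification under coverage or kernel structure. Our noise instances differ in that the conditional mean is exactly sparse and linear.

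**Techniques** The action set in Appendix C.1 is the multi-task bandit of Lattimore and Szepesvári [2020, Section 24.3]. Answering queries with a lazily updated online learner comes from Hardt and Rothblum [2010]. Bounding leakage by description length comes from adaptive data analysis [Dwork et al., 2015].

Lemma 6 is related to the counting bounds behind code and abelian Cayley graph sparsifiers [Khanna et al., 2024; Basu et al., 2026]. Its proof shifts a Gibbs measure, as in Mermin–Wagner arguments [Pfister, 1981]. The rank estimate in Appendix C.4 follows the monomial counts for lifted codes [Guo et al., 2013; Lavauzelle and Nardi, 2021].

## B Notation

| Symbol | Meaning |
|---|---|
| $p,d,d_0$ | State dimension, number of features, row sparsity |
| $H,K$ | Horizon, number of episodes |
| $\mu_h,\mu_h^k$ | Nominal density, true noise kernel |
| $\chi$ | Bound on the variation of $\mu_h$ |
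| $\xi,\varepsilon$ | Drift error, noise error |
| $\rho_h(z)$ | Total variation between $\mu_h$ and its shift by $z$ |
| $\mathfrak R$ | Minimax expected regret |
| $\mathsf h^2(P,Q)$ | $\int(\sqrt{dP}-\sqrt{dQ})^2$ |

## C Proofs

We use the standard inequality $\mathsf h^2\le\mathrm{KL}$ and the following consequence of data processing, valid for every event $\mathcal E$:

$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{3}$$

### C.1 Lower bound

Fix $0<\lambda\le1$ and a density $\omega$ on $(\mathbb R/\mathbb Z)^p$. For $x,u\in\mathbb R^p$, define $s'\sim\mathsf P(x,u)$ as follows. Draw $Y\sim N(x,I/4)$ and, independently, $\Phi\sim\omega$. Round each $Y_i$ independently and without bias to one of its two neighbors in $u_i+\lambda(\Phi_i+\mathbb Z)$. The nominal noise is $\mathsf P(0,0)$.

**Lemma 2.** *Let $s'\sim\mathsf P(x,u)$.*

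1. *We have $s'/\lambda\equiv u/\lambda+\Phi\pmod1$, and $s'-x$ is subgaussian.*
2. *The law of $s'-x$ is within $\mathrm{TV}(\omega,\omega(\cdot-(u-x)/\lambda))$ of $\mathsf P(0,0)$.*
3. *If $p=1$ and $\omega$ is a step function with maximum $S$ and total jump $J$ per period, then $s'$ has a density of variation at most $2S+J/\lambda$.*

*Proof.* The congruence holds by construction. Given $(Y,\Phi)$, the rounding errors are independent, centered, and lie in intervals of length $\lambda$. Hoeffding's lemma gives $\mathbb Ee^{\langle v,s'-x\rangle}\le e^{(1+\lambda^2)\|v\|^2/8}$.

The law of $s'-x$ is the image of the law of $\Phi+(u-x)/\lambda \bmod 1$ under a fixed Markov kernel. This proves the second claim.

For the third, let $g$ be the convolution of the $N(0,1/4)$ density with $\lambda^{-1}(1-|\cdot|/\lambda)_+$. Given $\Phi$, a lattice point $y$ is selected with probability $\lambda g(y-x)$. So $s'$ has density $g(y-x)\,\omega((y-u)/\lambda)$, and $g$ sums to $1/\lambda$ over each coset of $\lambda\mathbb Z$. The jumps contribute $J/\lambda$ to the variation. The rest contributes at most $S\int|g'|\le2S$. □

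**The scalar system** Take $p=1$, $\lambda=8/\chi$ and $\omega=2\cdot\mathbf 1_{[0,1/2)}$. By Lemma 2, all noise densities below have variation at most $4+4/\lambda\le\chi$.

Call $s$ *winning* if $s/\lambda\bmod1\in[1/2,1)$. The reward is $1$ in winning states and $0$ elsewhere, and $s_1=0$. From a winning state, the next state has law $\mathsf P(\lambda/2,\lambda/2)$ and is again winning. We represent this drift by the feature $e_0$ on winning states, with coefficient $\lambda/2$.

From any other state, action $a$ leads to $\mathsf P(f_h(a),u_h^k(a))$, where $0\le u_h^k(a)\le\lambda/(4H)$. By Lemma 2,

$$\Pr(\text{next state is winning})=\frac{\chi u_h^k(a)}4\le\frac1{2H},\qquad\text{noise error}\le\frac\chi4|u_h^k(a)-f_h(a)|.\tag{4}$$

We draw instances at random. A lower bound on the average regret then holds for some instance.

**Lemma 3.** *Suppose that, for every $k$ and every $h\le H/2$, we have $\max_au_h^k(a)-u_h^k(a_h^k)\ge\delta$ with probability at least $1/2$. Then $\mathbb ER_K\ge\chi\delta H^2K/192$.*

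*Proof.* At step $h+1$, a winning state has value $H-h$. Any other state has optimal value at most $(H-h)/2$, because by (4) it ever wins with probability at most $1/2$. So in a non-winning state at step $h\le H/2$, an action with deficit $\delta$ satisfies

$$V_h^{*,k}-Q_h^{*,k}\ge\frac{\chi\delta}4\cdot\frac H4.$$

The state $s_h^k$ is non-winning with probability at least $3/4$, so this gap is incurred with probability at least $1/4$. Expected regret is the expected sum of the gaps, and $\lfloor H/2\rfloor\ge H/3$. □

**The hidden action** Let $n+1\le d_0$ and $nm+1\le d$. The actions are $a\in[m]^n$, and we identify $a$ with its set of *cells* $(i,a_i)$. Each step has an independent uniform hidden action $a^\star$. Let $X(a)=|a\cap a^\star|$. For $0\le\Delta\le\lambda/(4H)$, use the following features on non-winning states and the following parameter:

$$\phi=\frac1{\sqrt n}\sum_{z\in a}e_z,\qquad W^\star=\frac\lambda2e_0+\frac\Delta{\sqrt n}\sum_{z\in a^\star}e_z.$$

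These meet the norm and sparsity conditions of Assumption 1, and $W^\star\phi=x(a):=\Delta X(a)/n$.

When we analyze one step $h$, a *seed* collects the agent's randomness, the hidden actions of the other steps, and all transition randomness except the Gaussian $Y_k$ used from non-winning states at step $h$. The seed is independent of $a^\star$. We draw $Y_k$ in every episode and discard it if the state is winning. The action $a_k:=a_h^k$ is then a function of the seed and of $(Y_j,u_h^j(a_j))_{j<k}$.

**The tracker** Let

$$L=16\log(2K+1),\qquad\kappa=\max\{400/m,\ L/n\},\qquad T=\sqrt{L\kappa n}.$$

Let $\theta$ be the indicator vector of the cells of $a^\star$. The tracker keeps a vector $w$ indexed by cells, initially zero. A cell $z$ is *frozen* if $|w_z|\ge\kappa$. On input $a$, the current estimate is

$$\widehat X=\sum_{z\in a\text{ frozen}}\theta_z+\sum_{z\in a\text{ not frozen}}w_z.$$

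While $|X(a)-\widehat X|>T$, the tracker adds $\mathrm{sign}(X(a)-\widehat X)\,T/n$ to every unfrozen cell of $a$ and recomputes $\widehat X$. It then outputs $\widehat X$.

**Lemma 4.** *On any input sequence, the tracker makes at most $4n/L$ updates and freezes at most $nm/100$ cells.*

*Proof.* Frozen cells never change and $T/n\le\kappa$, so $\|w\|_\infty\le2\kappa$. The error $X(a)-\widehat X$ is the sum of $\theta_z-w_z$ over the unfrozen cells of $a$. Each update therefore lowers $\|w-\theta\|_2^2$ by at least $2T^2/n-T^2/n$. After $F$ updates,

$$FT^2/n+\|w\|_2^2\le2\langle w,\theta\rangle\le4\kappa n.$$

Hence $F\le4n/L$, and at most $4n/\kappa\le nm/100$ cells are frozen. □

*Proof of Theorem 3.* We give three constructions.

**Step 1: no amplification.** Use $2K$ actions, zero features on non-winning states, and an independent uniform $a^\star$ at each step. Set $u(a)=\delta\mathbf 1\{a=a^\star\}$. There are two valid choices:

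- $f=0$ and $\delta=\min\{4\varepsilon/\chi,\lambda/(4H)\}$;
- $f=u$ and $\delta=\min\{\xi,\lambda/(4H)\}$.

Until $a^\star$ is played at a step, the observations do not depend on it. So it is ever played with probability at most $1/2$. Lemma 3 gives

$$\mathfrak R=\Omega\big(\min\{HK,\ H^2K(\varepsilon+\chi\xi)\}\big).$$

This proves the theorem when $A_*$ is at most any fixed constant, so we may assume that $A_*$ is large. Set

$$n=\min\{d_0-1,\lfloor(d-1)/100\rfloor\},\qquad m=\lfloor(d-1)/n\rfloor\ge100.$$

Then $n=\Omega(d_0)$, $nm=\Omega(d)$, and

$$A:=\frac nT=\min\Big\{\sqrt{\frac{nm}{400L}},\ \frac nL\Big\}=\Omega(A_*).$$

In particular, we may assume $A\ge8$, so $n\ge8L$.

**Step 2: amplified noise error.** Let

$$\tau=\min\Big\{\frac{4\varepsilon}\chi,\ \frac14\sqrt{\frac nK},\ \frac\lambda{4HA}\Big\},\qquad\Delta=A\tau,\qquad f(a)=x(a).$$

Each step runs its own tracker on the actions played there. Let $u_h^k(a)$ be $\Delta\widehat X/n$ clipped to $[0,\Delta]$, where $\widehat X$ is what the tracker would output if its $k$-th input were $a$. This function is determined before episode $k$. It satisfies $|u_h^k-f|\le\tau$, so Assumption 2 holds by (4). There is no drift error.

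Fix $h$, and let $\mathcal E$ be the event that $X(a_k)\ge n/2$ for some $k$. Let $\mathbb P$ be the joint law of $a^\star$, the seed and the interaction. Define $\mathbb Q$ in the same way, except that $Y_k$ has mean $u_h^k(a_k)$ instead of $x(a_k)$. The chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2K\tau^2\le n/8.$$

Under $\mathbb Q$, the variables $Y_k-u_h^k(a_k)$ are independent of $a^\star$ and of the seed. Fix them and the seed. Each action is now a function of the earlier tracker outputs. We count the values of $a^\star$ for which $\mathcal E$ occurs.

Given such a value, let $k$ be the first episode with $X(a_k)\ge n/2$. List the cells frozen before episode $k$ in order of freezing, and append the cells of $a_k$ not yet listed. Break ties by a fixed order. By Lemma 4, the list has length at most $nm/100+n\le nm/50$. It contains at least $r=\lceil n/2\rceil$ cells of $a^\star$. Encode $a^\star$ by:

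- the index $k$;
- the episode and sign of each update before episode $k$;
- the positions in the list of the first $r$ cells of $a^\star$;
- the other $n-r$ coordinates of $a^\star$.

This encoding is injective. A decoder replays the interaction, using the update list to maintain $w$. The positions give $\theta_z$ for each listed cell $z$, and hence the tracker outputs, until $r$ cells of $a^\star$ have been found. The last item supplies the rest. Therefore

$$\mathbb Q(\mathcal E)\le K(2K+1)^{4n/L}\binom{\lfloor nm/50\rfloor}{r}m^{-r}\le e^{n/16}e^{n/4}\Big(\frac e{25}\Big)^{r}\le e^{-n/2},$$

where we used $e/25\le e^{-2}$. By (3), $\mathbb P(\mathcal E)\le(n/8+\log2)/(n/2)\le1/2$.

Outside $\mathcal E$, every episode has $u_h^k(a_k)\le\Delta/2+\tau$ and $u_h^k(a^\star)\ge\Delta-\tau$. Since $A\ge8$, Lemma 3 applies with $\delta=\Delta/4$ and gives

$$\mathfrak R=\Omega\Big(\min\Big\{HK,\ H^2KA_*\min\{\varepsilon,\chi\sqrt{d_0/K}\}\Big\}\Big).$$

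**Step 3: amplified drift error.** Let $\Delta=\min\{A\xi,\lambda/(4H)\}$ and

$$f(a)=u(a)=\begin{cases}\Delta/m&\text{if }|X(a)-n/m|\le T,\\x(a)&\text{otherwise.}\end{cases}$$

The noise is nominal, and the drift error is at most $\Delta/A\le\xi$. For fixed $a$, we have $X(a)\sim\mathrm{Bin}(n,1/m)$. Since $T\ge L$ and $T^2\ge400Ln/m$, Bernstein's inequality gives

$$\Pr(|X(a)-n/m|>T)\le2e^{-L}\le\frac1{2K}.$$

Until an action in the second case is played, the interaction coincides with the one in which $f=u\equiv\Delta/m$ at this step. That interaction does not depend on $a^\star$. By a union bound, no such action is played with probability at least $1/2$. Since $u(a^\star)=\Delta$, Lemma 3 applies with $\delta=\Delta/2$ and gives $\mathfrak R=\Omega(\min\{HK,H^2KA_*\chi\xi\})$.

The largest of the three bounds proves the theorem. □

### C.2 Stationary noise

*Proof of Theorem 4.* Use the scalar system and the hidden action of Appendix C.1, with

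$$n=\min\big\{d_0-1,\lfloor(d-1)/\lceil6A\rceil\rfloor\big\},\qquad m=\lfloor(d-1)/n\rfloor\ge6A,\qquad T=n/A.$$

For small enough $c_0$, we have $n=\Omega(\min\{d_0,d/A\})$, $nm=\Omega(d)$ and $T\ge L$. Set $f(a)=x(a)$, $u(a)=x(a)\mathbf 1\{X(a)>T\}$ and

$$\Delta=\min\Big\{\frac\lambda{4H},\ \frac{4A\varepsilon}\chi,\ \frac n8\sqrt{\frac m{A(2+\log m)K}}\Big\}.$$

The noise is stationary, and its error is at most $\varepsilon$ by (4).

Fix $h$, and let $\mathcal E$ be the event that some $X(a_k)>T$. Its probability is unchanged if we set $u\equiv0$ at this step. Make this change, and let $\mathcal T$ consist of the seed and $Y_1,\dots,Y_K$. The coordinates of $a^\star$ are independent, so

$$I(a^\star;\mathcal T)\le\sum_iI(a_i^\star;\mathcal T\mid a_{-i}^\star).$$

Fix $i$ and $a_{-i}^\star$. Let $P_j$ be the law of $\mathcal T$ when $a_i^\star=j$, and let $\bar P$ be the average of the $P_j$. Let $P_0$ be the law when coordinate $i$ contributes nothing to $X$. Each episode plays one value in coordinate $i$, so

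$$\sum_j\mathrm{KL}(P_0\|P_j)=2K\Delta^2/n^2.$$

If $P\le mQ$, then $\mathrm{KL}(P\|Q)\le(2+\log m)\mathsf h^2(P,Q)$ [Birgé and Massart, 1998, Lemma 5]. We apply this to $P_j\le m\bar P$. The triangle inequality and convexity give $\sum_j\mathsf h^2(P_j,\bar P)\le4\sum_j\mathsf h^2(P_j,P_0)$. Hence

$$I(a^\star;\mathcal T)\le\frac{8(2+\log m)K\Delta^2}{nm}\le\frac T8.$$

Let $\mathbb Q$ be the product of the marginal laws of $a^\star$ and $\mathcal T$. Since $T\ge6n/m$, Chernoff's bound gives $\mathbb Q(\mathcal E)\le K2^{-T}\le e^{-T/2}$. By (3), $\mathcal E$ has probability at most $1/2$.

Outside $\mathcal E$, every action played has $u=0$, while $u(a^\star)=\Delta$. Lemma 3 with $\delta=\Delta$ completes the proof. □

### C.3 Regret bound

**Lemma 5.** *For either test, with probability at least $1-1/K$, the following holds for all $h,k$. We have $W_h^\circ\in\mathcal C_h^k$, and every $W\in\mathcal C_h^k$ satisfies $\sum_{j<k}D_j^2\le24\beta$, where $D_j$ is computed for the pair $(W,W_h^\circ)$.*

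*Proof.* Let $Z_j$ be $t_j$ minus its conditional mean given the history up to $(s_h^j,a_h^j)$. For both tests, $Z_j$ is conditionally subgaussian. So $\exp(v\sum D_jZ_j-\frac{v^2}2\sum D_j^2)$ is a supermartingale for each real $v$.

For a pair $(W_h^\circ,W')$, the conditional mean of $t_j$ is at most $b$. Ville's inequality with $v=1/2$ gives $\sum D_jZ_j\le\frac14\sum D_j^2+2\ell$ for all $k$, except with probability $e^{-\ell}$. Since $D_jb\le D_j^2/4+b^2$, this yields $S_h^k(W_h^\circ,W')\le\beta$.

For a pair $(W,W_h^\circ)$, the conditional mean is at least $D_j-b$. Taking $v=-1/4$ gives $\sum D_jZ_j\ge-\frac18\sum D_j^2-4\ell$, with the same failure probability. So

$$S_h^k(W,W_h^\circ)\ge\frac18\sum_{j<k}D_j^2-Kb^2-4\ell.$$

If $W\in\mathcal C_h^k$, it follows that $\sum D_j^2\le8(2Kb^2+6\ell)\le24\beta$. A union bound over at most $2H|\mathcal W|$ events completes the proof. □

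For $\theta,v\in\mathbb Z_q^d$, let $c_\theta(v)=1-\cos(2\pi\langle\theta,v\rangle/q)$.

**Lemma 6.** *For any $v_1,\dots,v_K\in\mathbb Z_q^d$, put $E_k(\theta)=\sum_{j<k}c_\theta(v_j)$. Then*

$$\sum_{k=1}^K\max_\theta\frac{c_\theta(v_k)}{1+E_k(\theta)}\le512\,(\log_2K+3)\,d\log q.$$

*Proof.* Fix $B\ge32$. Let $N_k=\sum_\theta e^{-E_k(\theta)/B}$, $\nu_k(\theta)=e^{-E_k(\theta)/B}/N_k$ and $\bar c_k=\mathbb E_{\nu_k}c_\theta(v_k)$. Then

$$\log\frac{N_k}{N_{k+1}}\ge\mathbb E_{\nu_k}\big[1-e^{-c_\theta(v_k)/B}\big]\ge\frac{\bar c_k}{2B}.$$

Since $N_1=q^d$ and $N_{K+1}\ge1$, we obtain

$$\sum_k\bar c_k\le2Bd\log q.\tag{5}$$

We claim that $E_k(\theta_0)\le B/32$ implies $c_*:=c_{\theta_0}(v_k)\le4\bar c_k$. Let $\nu=\nu_k$ and $\nu'=\nu(\cdot-\theta_0)$. The measure $\nu$ is even, so sine terms average to zero and

$$\mathrm{KL}(\nu\|\nu')=\frac1B\sum_{j<k}c_{\theta_0}(v_j)\,\mathbb E_\nu[1-c_\theta(v_j)]\le\frac1{32}.$$

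Let $\zeta(\theta)=e^{2\pi\mathrm i\langle\theta,v_k\rangle/q}$. Its means under $\nu$ and $\nu'$ are $1-\bar c_k$ and $\zeta(\theta_0)(1-\bar c_k)$. By Cauchy–Schwarz,

$$\begin{aligned}2c_*(1-\bar c_k)^2&=\Big|\sum_\theta(\nu'-\nu)(\zeta-1)\Big|^2\\&\le2\mathsf h^2(\nu,\nu')\big(\mathbb E_\nu|\zeta-1|^2+\mathbb E_{\nu'}|\zeta-1|^2\big)\le\frac{6\bar c_k+4c_*}{16}.\end{aligned}$$

The last step uses $\mathbb E_\nu|\zeta-1|^2=2\bar c_k$ and $\mathbb E_{\nu'}|\zeta-1|^2\le4\bar c_k+4c_*$. If $\bar c_k\le1/2$, this gives $c_*\le\frac32\bar c_k$. Otherwise $c_*\le2\le4\bar c_k$. The claim follows.

Every $\theta_0$ has $2^{i-1}<1+E_k(\theta_0)\le2^i$ for some integer $0\le i\le\log_2K+2$. The claim with $B=32\cdot2^i$ bounds its ratio by $8\cdot2^{-i}\bar c_k$. By (5), each $i$ contributes at most $512\,d\log q$ to the sum over $k$. □

*Proof of Lemma 1.* Let $P=\lceil4+2\sqrt{2\log(4pK)}\rceil$. Let $\bar\rho(z)$ be the total variation between $\mu_h$ and its shift by $z$ after both are reduced modulo $P\mathbb Z^p$. For $\|z\|_\infty\le2$, subgaussianity shows that each of the two laws puts mass at most $1/(2K)$ outside $[-P/2,P/2)^p$. Hence

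$$\bar\rho(z)\le\rho_h(z)\le\bar\rho(z)+1/K.\tag{6}$$

Consider the group $G=(M^{-2}\mathbb Z/P\mathbb Z)^p\cong\mathbb Z_q^p$, where $q=PM^2$. On $G$, the function $\bar\rho(x-x')$ is half the $L_1$ distance between translates of one density.

Arora, Lee and Naor [2008] prove that every $N$-point subset of $L_1$ embeds in Hilbert space with distortion $O(\sqrt{\log N}\log\log N)$. With $N\le q^p$, this gives a map $F$ on $G$ such that

$$\bar\rho(x-x')\le\|F(x)-F(x')\|_2\le\Gamma\bar\rho(x-x'),\qquad\Gamma^2=\widetilde{\mathcal O}(p).$$

Define $\psi(z)=\mathbb E_{x\in G}\|F(x+z)-F(x)\|_2^2$. Then $\bar\rho^2\le\psi\le\Gamma^2\bar\rho^2$. By Parseval's identity,

$$\psi(z)=\sum_{y\in\mathbb Z_q^p\setminus\{0\}}\sigma_y\big(1-\cos(2\pi\langle y,M^2z\rangle/q)\big),\qquad\sigma_y=2\|\widehat F(y)\|_2^2.$$

Averaging over $z\in G$ shows that $\sum_y\sigma_y\le\Gamma^2$.

Put $v_j=M\phi_j$. Then $\psi(U\phi_j)=\sum_y\sigma_y\,c_{MU^\top y}(v_j)$. Let $g_k$ be the $k$-th maximum in Lemma 6. Applying its definition to each $y$ and summing gives

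$$\bar\rho(U\phi_k)^2\le g_k\Big(\sum_y\sigma_y+\sum_{j<k}\psi(U\phi_j)\Big)\le\Gamma^2g_k\Big(1+\sum_{j<k}\bar\rho(U\phi_j)^2\Big).$$

Take $\gamma_k=\Gamma^2g_k$ and apply (6) and Lemma 6. □

*Proof of Theorem 5.* Write $\phi_h^k=\phi_h(s_h^k,a_h^k)$ and

$$w_h^k=\max_{W\in\mathcal C_h^k}\rho_h\big((W-W_h^\circ)\phi_h^k\big)\le1.$$

All value functions lie in $[0,H]$, and the true transition is $\alpha$-close to the nominal transition for $W_h^\circ$. If $W_h^\circ\in\mathcal C_h^k$ for all $h$, backward induction gives $V_1^{*,k}\le\widehat V_1^k+H^2\alpha$.

At $(s_h^k,a_h^k)$, the optimistic transition is within $\alpha+w_h^k$ of the true one. Unrolling the Bellman equations along $\pi_k$ gives

$$\widehat V_1^k(s_1^k)-V_1^{\pi_k,k}(s_1^k)\le H\sum_{h<H}\mathbb E_k[\alpha+w_h^k],$$

where $\mathbb E_k$ conditions on the start of episode $k$. Let $\mathcal G$ be the event of Lemma 5. Its complement has probability at most $1/K$, so

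$$\mathbb ER_K\le2H^2\alpha K+2H^2+H\sum_{h<H}\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_kw_h^k\Big].\tag{7}$$

For the shape test, Lemmas 1 and 5 and Cauchy–Schwarz give, on $\mathcal G$,

$$\sum_kw_h^k\le1+\sqrt{K(1+24\beta)\sum_k\gamma_k}=\widetilde{\mathcal O}\big(p\sqrt{d_0dK}+\sqrt{pd}\,\alpha K\big).$$

For the mean test, let $\Lambda_k=I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top$. On $\mathcal G$, applying Cauchy–Schwarz to each row shows that every $W\in\mathcal C_h^k$ satisfies

$$\|(W-W_h^\circ)\phi_h^k\|_2^2\le(4p+24\beta)\,\|\phi_h^k\|_{\Lambda_k^{-1}}^2.$$

For vectors of norm at most $1$, the elliptical potential lemma gives $\sum_k\|\phi_h^k\|_{\Lambda_k^{-1}}^2\le2d\log(1+K)$ [Abbasi-Yadkori et al., 2011, Lemma 11]. With (1), this yields

$$\sum_kw_h^k=\widetilde{\mathcal O}\big(\chi\sqrt{pd_0dK}+\chi\sqrt{pd}\,\xi'K\big).$$

Substituting the two estimates and the definitions of $\alpha,\xi'$ into (7) proves both bounds. □

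*Proof of Corollary 6.* Since $d\le d_0^2$, we have $A_*=\sqrt d/\log(2K+1)$, so Theorem 3 gives the lower bound.

For the upper bound, regret never exceeds $HK$. The better test in Theorem 5 achieves the other expression in the minimum, plus $\widetilde{\mathcal O}(H^2\sqrt{d_0dK})$. The hypotheses imply $\chi\xi+\min\{\varepsilon,\chi\sqrt{d_0/K}\}\ge\sqrt{d_0/K}$, so this extra term is absorbed. □

### C.4 High-dimensional states

*Proof of Theorem 7.* Fix an integer $l$ with $2^l\ge2k_0+1$. Let $q=2^t$, where $t$ is a large multiple of $l+1$. The actions are the $q^{2^l}$ polynomials over $\mathbb F_q$ of degree less than $2^l$.

**A matrix of low rank.** Consider the matrix with rows $(x,y)\in\mathbb F_q^2$, columns $a$, and entries

$$\mathbf 1\{a(x)=y\}=1+(y+a(x))^{q-1}=1+\prod_{j=0}^{t-1}\big(y^{2^j}+a(x)^{2^j}\big).$$

The product is a linear combination of monomials $x^e\prod_{j\notin S}y^{2^j}$. Here $S\subseteq\{0,\dots,t-1\}$ and $e=\sum_{j\in S}2^je_j$ with $0\le e_j<2^l$, so $e<2^lq$.

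Split $\{0,\dots,t-1\}$ into consecutive blocks $\{i,\dots,i+l\}$. Suppose $S$ misses one such block. The terms of $e$ with $j<i$ sum to less than $2^{i+l}$, and the other terms are divisible by $2^{i+l+1}$. So binary digit $i+l$ of $e$ is zero.

For a uniform pair $(S,e)$ with $0\le e<2^lq$, each block violates this condition independently with probability $2^{-l-2}$. The rank is therefore at most

$$1+2^lq^2(1-2^{-l-2})^{t/(l+1)}\le d:=\lceil q^{2-\gamma}\rceil$$

for some $\gamma=\gamma(l)\in(0,1)$ and all large $q$.

The entries lie in $\mathbb F_2$, and rank does not change under field extension. So there are vectors $U_{x,y},v_a\in\{0,1\}^d$ with

$$\langle U_{x,y},v_a\rangle\equiv\mathbf 1\{a(x)=y\}\pmod2.$$

**The system.** Let $p=q\le d$, and index state coordinates by $x\in\mathbb F_q$. Let $K=d^{k_0}$ and $\lambda=1/(2d\sqrt{pK})$.

We use $\mathsf P$ from Appendix C.1 with the following $\omega$. Choose a uniform coordinate $J$ and draw $\Phi_J$ uniformly from $[0,\frac14)$. Draw every other coordinate independently and uniformly from $[\frac14,\frac12)\cup[\frac34,1)$.

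Given $J$, the nominal density is a product whose factors have variation at most $16/\lambda$, by Lemma 2. We may therefore take $\chi=16p/\lambda\le32d^{(k_0+5)/2}$.

The first reward is zero. The second reward is $1$ if some coordinate of $s/\lambda\bmod1$ lies in $[\frac12,\frac34)$, and $0$ otherwise.

Draw a uniform polynomial $a^\star$. Set $\phi(a)=v_a/\sqrt d$, and let row $x$ of $W^\star$ be $\frac{\lambda\sqrt d}2U_{x,a^\star(x)}$, which has norm at most $1$. Then

$$f(a)=W^\star\phi(a)=\frac\lambda2z(a),\qquad z(a)\in\{0,\dots,d\}^p,$$

and $z(a)_x$ is odd exactly when $a(x)=a^\star(x)$.

Action $a^\star$ leads to $\mathsf P(f(a^\star),f(a^\star))$. This has nominal noise and yields reward $1$. Every other action leads to $\mathsf P(f(a),0)$, which yields reward $0$.

Given $J$, the law of $\Phi$ is invariant under a shift by $z(a)/2$ unless $z(a)_J$ is odd. Distinct actions agree at fewer than $2^l$ points. By Lemma 2, the noise error is at most $\varepsilon:=2^l/q$. Since $d^{1/2+\gamma/4}=O(q^{1-\gamma^2/4})$, we have $\varepsilon\le d^{-1/2-\gamma/4}$ for large $q$.

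**Regret.** The probability of ever playing $a^\star$ is unchanged if every action, including $a^\star$, leads to $\mathsf P(f(a),0)$. Compare this experiment with the one in which every action leads to $\mathsf P(0,0)$. The two differ only in the means of the Gaussians $Y$, so their divergence is at most

$$2K\max_a\|f(a)\|_2^2\le Kp\lambda^2d^2/2=1/8.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. In the second experiment, $a^\star$ is played with probability at most $K/q^{2^l}\le1/4$. So in the true system it is never played with probability at least $1/2$, and $\mathbb ER_K\ge K/2$. This proves the theorem with $c=\gamma/4$. □
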